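# HiPPO-Echo: The Spectrum of Diagonal State-Space Models and When They Provably Match S4

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard initialization of diagonal state-space models deletes a rank-one term from the HiPPO matrix of S4. Gu, Gupta, Goel and Ré (2022) left two questions about it open: a conjecture on its eigenvalues, and why its kernel matches that of S4 under bilinear discretization but stays noisy under zero-order hold. This work answers both. With $N$ states, the largest frequency is $N^2/\pi-\pi/6+O(N^{-2})$, and the conjectured inverse law holds except at the bottom of the spectrum, where we find the law that replaces it. Under bilinear discretization, the two kernels agree with exponential accuracy up to an explicit time, and this time is sharp. Under zero-order hold there is no such interval. For both rules we compute the exact limiting error when the step size is proportional to $1/N$.

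## 1 Introduction

The S4 model (Gu et al., 2022a) initializes a linear state-space model (SSM) with the HiPPO-LegS matrix (Gu et al., 2020), which is the sum of a normal matrix and a matrix of rank one. Gupta et al. (2022) found that the rank-one term can be dropped with little loss in performance. What remains is unitarily equivalent to a diagonal model, and it initializes DSS, S4D-LegS and S5 (Gupta et al., 2022; Gu et al., 2022b; Smith et al., 2023).

Gu et al. (2022b) justified this step by showing that the two models have the same transfer functions as the state size $N$ tends to infinity. They left two problems open. Their Conjecture 5 states that the largest frequency of the diagonal model behaves like $N^2/\pi+c$ with $c\approx0.5236$, and that the $n$-th largest scales like $1/n$. This conjecture is the basis of the S4D-Inv initialization. They also observed, in their Figure 2, that bilinear discretization makes the diagonal kernel coincide with that of S4, while zero-order hold (ZOH) leaves visible oscillations. They left the explanation to future work.

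The closest subsequent analysis is by Yu et al. (2024). They derived the difference of the two transfer functions in closed form and used its phase to locate the last resonance at a frequency of order $N^2$. They also proved that the continuous-time outputs converge at rate $O(1/N)$ for smooth inputs and do not converge for an impulse. These results determine neither the constants in the conjecture nor the effect of the discretization rule, and we know of no earlier solution to either problem. We treat the diagonal model as a HiPPO memory that is fed its own estimate of the current input. The feedback creates echoes, and we compute their strength and arrival time. We obtain three results.

- The asymptotics of the whole spectrum. They prove the conjecture, after correcting the sign of its constant and specifying the range of the inverse law. (§3, Theorem 1)
- The exact size and shape of the discrepancy between the continuous-time kernels. (§3, Theorem 2)
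- An explanation of the discretization phenomenon, consisting of a non-asymptotic exponential bound for the bilinear rule and exact limit laws for both rules. (§3, Theorems 3 and 4)

## 2 Diagonal SSMs and HiPPO Theory

An SSM $\dot x=\mathbf Ax+\mathbf Bu$ with a real readout $\mathbf Cx$ has kernel $K(t)=\mathbf Ce^{t\mathbf A}\mathbf B$ and transfer function $G(s)=\mathbf C(sI-\mathbf A)^{-1}\mathbf B$. For $0\le n,k<N$, the LegS parametrization is

$$
\mathbf B_n=\sqrt{2n+1},\qquad 
\mathbf A_{nk}=\begin{cases}-\mathbf B_n\mathbf B_k& n>k,\\ -(n+1)& n=k,\\ 0& n<k.\end{cases}
$$

Its basis kernels are $(e^{t\mathbf A}\mathbf B)_n=\sqrt{2n+1}\,P_n(2e^{-t}-1)e^{-t}$, where $P_n$ is the Legendre polynomial (Gu et al., 2023). Each has squared $L^2$ norm $1/2$.

The *diagonal model* has the same readout and the matrices

$$
\tilde{\mathbf A}=\mathbf A+\tfrac12\mathbf B\mathbf B^\top,\qquad \tilde{\mathbf B}=\tfrac12\mathbf B .
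$$

We write $\tilde K$ and $\tilde G$ for its kernel and transfer function. The matrix $\tilde{\mathbf A}+\frac12I$ is skew-symmetric, and $\|\mathbf B\|=N$. The positive imaginary parts of the eigenvalues of $\tilde{\mathbf A}$ are denoted $\omega_0\ge\omega_1\ge\cdots$.

We call a readout *fixed* if it is a given finite vector padded with zeros. Since $\mathbf A$ is lower triangular, $K$ and $G$ then do not depend on $N$. Moreover, $\omega G(i\omega)$ is bounded and $G(s)=\kappa/s+O(|s|^{-2})$ at infinity, where $\kappa=K(0)$.

With step size $\Delta$, the discrete kernel is $K_j=\mathbf C\overline{\mathbf A}^j\overline{\mathbf B}$, where

$$
\begin{aligned}
\text{bilinear:}&\quad \overline{\mathbf A}=(I-\tfrac\Delta2\mathbf A)^{-1}(I+\tfrac\Delta2\mathbf A),&&\overline{\mathbf B}=\Delta(I-\tfrac\Delta2\mathbf A)^{-1}\mathbf B,\\
\text{ZOH:}&\quad \overline{\mathbf A}=e^{\Delta\mathbf A},&&\overline{\mathbf B}=\textstyle\int_0^\Delta e^{t\mathbf A}\mathbf B\,dt .
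\end{aligned}
$$

We apply the same rule to both models and set

$$
\varepsilon_j=\tilde K_j-K_j,\qquad \mathcal E(T)=\frac1\Delta\sum_{0\le j\Delta\le T}\varepsilon_j^2 .
$$

This is the discrete counterpart of $\int_0^T|\tilde K-K|^2dt$. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to positive constant factors.

## 3 Solving the Diagonal Model

We proceed in four steps. We **(1)** express the diagonal model through a single scalar function, **(2)** find its spectrum, **(3)** compare the kernels in continuous time, and **(4)** compare them after discretization.

**(1)** Since $P_n(1)=1$, the number $\mathbf B^\top x(t)$ is the Legendre expansion of the history evaluated at the present instant. It is an estimate of $u(t)$, which Arangath Joseph et al. (2024) differentiate in order to forecast the input. The diagonal model can be written as

$$
\dot x=\mathbf Ax+\mathbf B\,\frac{u+\mathbf B^\top x}{2}.
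$$

It is therefore governed by the error of that estimate, whose transfer function is $R=R_N$, where

$$
R_n(s)=\prod_{k=0}^{n-1}\frac{s-k}{s+k+1}.
$$

The identities in (1) below are equivalent to the formula of Yu et al. (2024). The passage to eigenvalues is classical for rank-one perturbations (Clark, 1972). We include the short proof.

**Proposition 1 (Feedback identity).** *We have*

$$
\big((sI-\mathbf A)^{-1}\mathbf B\big)_n=\frac{\sqrt{2n+1}\,R_n(s)}{s+n+1},\qquad
\mathbf B^\top(sI-\mathbf A)^{-1}\mathbf B=1-R,\qquad 
\tilde G=\frac{G}{1+R}. \tag{1}
$$

*Put $a_k=k+\frac12$. The eigenvalues of $\tilde{\mathbf A}$ are $-\frac12\pm i\omega_n$ for $0\le n<\lfloor N/2\rfloor$, together with $-\frac12$ if $N$ is odd. The frequency $\omega_n$ is the unique positive solution of*

$$
\Theta(\omega):=\sum_{k=0}^{N-1}\arctan\frac{a_k}{\omega}=\Big(n+\frac12\Big)\pi. \tag{2}
$$

*Proof.* Let $v=(sI-\mathbf A)^{-1}\mathbf B$ and $r_n=1-\sum_{k<n}\mathbf B_kv_k$. Row $n$ of the linear system reads $(s+n+1)v_n=\mathbf B_nr_n$. Hence $r_{n+1}=r_n(s-n)/(s+n+1)$, so $r_n=R_n(s)$. This gives the first two identities. The third follows from

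$$
(sI-\tilde{\mathbf A})v=\mathbf B-\tfrac12(1-R)\mathbf B=(1+R)\tilde{\mathbf B}.
$$

The same equation shows that $v$ is an eigenvector whenever $R(s)=-1$. For $\omega>0$,

$$
R(-\tfrac12+i\omega)=\prod_k\frac{\omega+ia_k}{\omega-ia_k}=e^{2i\Theta(\omega)},
$$

and $\Theta$ decreases strictly from $N\pi/2$ to $0$. Thus (2) gives $\lfloor N/2\rfloor$ conjugate pairs. If $N$ is odd, then also $R(-\frac12)=-1$. This accounts for all $N$ eigenvalues. ∎

**(2)** Equation (2) determines the spectrum at every scale.

**Theorem 1 (Spectrum).** *Let $0\le n<\lfloor N/2\rfloor$ and $\ell=N-2n-1$. The constants in (a) and (b) are absolute.*

*(a) The frequencies satisfy*
$$
\omega_n=\frac{N^2}{(2n+1)\pi}-\frac{(2n+1)\pi}{6}+O\Big(\frac{(2n+1)^3}{N^2}\Big).
$$

*(b) Throughout the spectrum,*
$$
\omega_n\asymp\frac{N\ell}{(2n+1)\log(eN/\ell)}.
$$

*(c) If $N\to\infty$ and $(2n+1)/N\to x\in(0,1)$, then $\omega_n/N$ converges to the unique $y>0$ with*
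$$
2\arctan(1/y)-y\log(1+y^{-2})=\pi x.
$$

*(d) If $N\to\infty$ with $\ell$ bounded, then, with Euler's constant $\gamma$,*
$$
\omega_n=\frac{\pi\ell}{2(\log 4N+\gamma)}+O(\log^{-4}N).
$$

The proof is in Appendix A.1. Part (a) identifies the conjectured constant as $\pi/6=0.5235\ldots$ and shows that it enters with a minus sign. By (b), for every $\eta>0$ the inverse law $\omega_n\asymp N^2/(2n+1)$ holds uniformly for $2n+1\le(1-\eta)N$. It fails when $\ell=o(N)$.

The S4D-Inv frequencies are $N\ell/((2n+1)\pi)$. Their ratio to the true frequencies is therefore of order $\log(eN/\ell)$, which grows to $\log N$ for the slowest modes.

**(3)** The fastest modes keep a constant amplitude as $N$ grows, and they account for the entire limiting discrepancy between the kernels.

**Theorem 2 (Continuous time).** *For a fixed readout and every $T\in(0,\infty]$,*

$$
\lim_{N\to\infty}\int_0^T|\tilde K-K|^2dt=\frac{\kappa^2}{4}(1-e^{-T}).
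$$

*More precisely,*

$$
\lim_{p\to\infty}\limsup_{N\to\infty}\Big\|\tilde K-K-\frac{2\kappa}{\pi}e^{-t/2}\sum_{n<p}\frac{\sin\omega_nt}{2n+1}\Big\|_{L^2(0,\infty)}=0 .
$$

The proof is in Appendix A.2. If $\kappa\neq0$, the kernels fail to converge in $L^2$ on every interval. The agreement observed numerically must therefore come from the discretization.

**(4)** By (1), $\tilde G-G=\sum_{k\ge1}(-R)^kG$. We call the $k$-th term the $k$-th *echo*. On the imaginary axis the product defining $|R|$ telescopes:

$$
|R(iNy)|^2=\frac{y^2}{1+y^2}=e^{-\tau(y)},\qquad \tau(y):=\log(1+y^{-2}). \tag{3}
$$

We will see that $R$ also delays the frequency $Ny$ by about $\tau(y)$. High frequencies thus return almost immediately. ZOH attenuates them but preserves their timing. The bilinear rule preserves their energy but multiplies their delay by $1+\nu^2y^2$, where $\nu=N\Delta/2$. Under that rule, the earliest arrival time is

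$$
t_*(\nu)=\inf_{y>0}\,(1+\nu^2y^2)\,\tau(y).
$$

This function is positive and nondecreasing. It equals $\nu^2$ for $\nu\le\sqrt2$ and is asymptotic to $2\log\nu$ as $\nu\to\infty$ (Appendix B.1). The next two theorems make this description rigorous.

**Theorem 3 (Bilinear horizon).** *Use the bilinear rule, with any $N$, $\Delta$ and $\mathbf C$. If $j\Delta=(1-\delta)\,t_*(\nu)$ with $0<\delta\le1$, then*

$$
|\varepsilon_j|\le\frac{5\nu\|\mathbf C\|}{\sqrt\delta}\exp\Big(-\frac23\,\delta^{3/2}\,\frac{t_*(\nu)}{\Delta}\Big).
$$

To describe the error beyond this horizon, and under ZOH, define a weight $w$ and a stretch $g$ for each rule:

| Rule | $w(y)$ | $g(y)$ |
|---|---|---|
| bilinear | $1$ | $1+\nu^2y^2$ |
| ZOH | $\sin^2(\nu y)/(\nu y)^2$ | $1$ |

**Theorem 4 (Limit laws).** *Fix $\nu>0$ and $T\in(0,\infty)$, and let $N\to\infty$ with $\Delta=2\nu/N$.*

*(a) For a fixed readout,*
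$$
N\,\mathcal E(T)\to\frac{\kappa^2}{\pi}\int_0^\infty w(y)\Big(1-\exp\Big(-\tau(y)\Big\lfloor\frac{T}{g(y)\tau(y)}\Big\rfloor\Big)\Big)dy .
$$

*(b) If the entries of $\mathbf C$ are independent with mean zero and variance one, then*
$$
\frac{\mathbb E\,\mathcal E(T)}{N}\to\frac1\pi\int_0^\infty w(y)\Big(e^{-\tau(y)}-e^{-T/g(y)}\Big)_+dy .
$$

*For ZOH, both statements also hold for $T=\infty$, with the exponentials containing $T$ read as zero.*

Both theorems are proved in Appendix B. Each integral is positive exactly when $g(y)\tau(y)<T$ for some $y$. For ZOH this holds for every $T>0$. For the bilinear rule it holds exactly when $T>t_*(\nu)$, so the horizon in Theorem 3 cannot be extended.

In the setting of (b), the S4 kernel itself has expected energy $N/2$. With a random readout, the ZOH error is thus comparable to the kernel, while the bilinear error is exponentially small before $t_*$. The formula for $t_*$ turns this into a threshold on the state size.

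**Corollary 1 (State size).** *Fix $0<T<2$ and $c>0$. Discretize $[0,T]$ by the bilinear rule with $L=T/\Delta$ steps, and let $N=cL\to\infty$. Take the random readout of Theorem 4(b). If $c>2/\sqrt T$, then $\mathbb E\,\mathcal E(T)$ is exponentially small in $N$. If $c<2/\sqrt T$, then $\mathbb E\,\mathcal E(T)\asymp N$.*

*Proof.* Here $\nu=cT/2$. In the first case $t_*\ge\min(\nu^2,2)>T$, and Theorem 3 applies. In the second case $t_*=\nu^2<T$, and Theorem 4(b) applies. ∎

## 4 Examples

The values in this section are evaluations of the formulas above.

**Small state sizes.** For $N=2,3,4$, the equation $R=-1$ gives $\omega_0^2=3/4$, $23/4$ and $43/4+\sqrt{109}$. The corresponding values of $\omega_0-N^2/\pi$ are $-0.407$, $-0.467$ and $-0.490$, to be compared with the limit $-0.524$.

**Length of the agreement.** When $N\Delta\le2\sqrt2$, the bilinear horizon is $N^2\Delta/4$ steps. For $N=1024$ and $\Delta=0.0025$ this is about $655$ steps, and Theorem 3 gives $|\varepsilon_j|<10^{-66}\|\mathbf C\|$ on the first half of them. For the common choice $N=64$ and $\Delta=0.01$, the horizon is only about ten steps.

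**Infinite horizon.** On the whole half-line the ranking of the two rules is reversed. The bilinear rule preserves energy (Appendix B.1), so for a fixed readout Theorem 2 gives $\mathcal E(\infty)\to\kappa^2/4$. For ZOH, Theorem 4(a) gives $N\mathcal E(\infty)\to\kappa^2/(2\nu)$, so this error tends to zero.

## 5 Conclusions

We determined the spectrum of the diagonal HiPPO initialization and explained how its agreement with S4 depends on the discretization. The bilinear rule postpones the discrepancy until the time $t_*$ without reducing its total energy. ZOH reduces its energy without postponing it.

These results concern the models at initialization and say nothing about training. They show that reproducing S4 on a fixed time window requires a state size proportional to the number of steps. The success of much smaller diagonal models therefore calls for a different explanation. It would also be useful to test whether the slow modes that S4D-Inv omits matter in practice.

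## Appendix A: Proofs in Continuous Time

### A.1 Spectrum

*Proof of Theorem 1.* Write $\omega=\omega_n$ and $b=(2n+1)\pi$, so that $2\Theta(\omega)=b$. We use

$$
\sum_k a_k=\frac{N^2}2,\qquad \sum_k a_k^3=\frac{N^4}4-\frac{N^2}8 .
$$

The inequality $\arctan x\le x$ gives $\omega\le N^2/b$. Concavity gives $\arctan(a_k/\omega)\ge(a_k/N)\arctan(N/\omega)$, and hence $b\ge N\arctan(N/\omega)$. Since $\tan x\le4x/\pi$ on $[0,\pi/4]$,

$$
\frac\pi4\cdot\frac{N^2}{b}\le\omega\le\frac{N^2}{b}\qquad\text{whenever } b\le\frac{\pi N}4. \tag{4}
$$

(a) If $b>\pi N/4$, every term in the claim is $O(N)$ and $b^3/N^2\asymp N$, so there is nothing to prove. Otherwise, insert $\arctan x=x-x^3/3+O(x^5)$ into (2) and use (4):

$$
\frac{b\omega}{N^2}=1-\frac{N^2}{6\omega^2}+O\Big(\frac1{\omega^2}+\frac{N^4}{\omega^4}\Big)=1-\frac{N^2}{6\omega^2}+O\Big(\frac{b^4}{N^4}\Big).
$$

In particular $b\omega/N^2=1+O(b^2/N^2)$. Together with (4), this gives $N^2/\omega^2=b^2/N^2+O(b^4/N^4)$. Substituting back yields $\omega=N^2/b-b/6+O(b^3/N^2)$.

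(b) If $b\le\pi N/4$, then $\ell\ge3N/4$ and the claim follows from (4). Otherwise $2n+1\asymp N$ and $\omega<2N$. Taking complementary angles in (2) gives

$$
\sum_{k<N}\arctan\frac{\omega}{a_k}=\frac{\pi\ell}{2}. \tag{5}
$$

The $k$-th term is comparable to $\omega/(1+\omega+k)$. Put $X=N/(1+\omega)$, which is at least $1/3$. Then (5) gives $\ell\asymp\omega\log(1+X)$. As $\ell\ge1$, it follows that

$$
1+\omega\lesssim\ell\lesssim(1+\omega)\log(1+X).
$$

Hence $\sqrt X\lesssim N/\ell\lesssim X$, and so $\log(1+X)\asymp\log(eN/\ell)$. This proves (b).

(c) For each $y>0$, the Riemann sum $\Theta(Ny)/N$ converges to

$$
\int_0^1\arctan(a/y)\,da=\arctan(1/y)-\tfrac y2\log(1+y^{-2}).
$$

The limit is continuous and decreases strictly from $\pi/2$ to $0$. Since $\Theta$ is also decreasing, the solutions of (2) converge as claimed.

(d) By (b), $\omega=O(1/\log N)$. The left side of (5) equals $\omega\sum_{k<N}a_k^{-1}+O(\omega^3)$, and $\sum_{k<N}a_k^{-1}=\log4N+\gamma+O(1/N)$. Solving for $\omega$ proves (d). ∎

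### A.2 Kernel Discrepancy

*Proof of Theorem 2.* Let $D=\tilde K-K$. By (1), its Laplace transform is $H=-GR/(1+R)$. Define

$$
q_N(\omega)=\frac{2}{\pi N^2}\,\frac{1-|R(i\omega)|^2}{|1+R(i\omega)|^2}.
$$

We first check that $q_N$ is a probability density. By (1) with $\mathbf C=\mathbf B^\top$,

$$
\frac{1-|R|^2}{|1+R|^2}=\operatorname{Re}\frac{1-R}{1+R}=\frac12\operatorname{Re}\,\mathbf B^\top(i\omega I-\tilde{\mathbf A})^{-1}\mathbf B .
$$

For each eigenvalue $s$ of the normal matrix $\tilde{\mathbf A}$, we have $\int_{\mathbb R}\operatorname{Re}(i\omega-s)^{-1}d\omega=\pi$. The right side therefore integrates to $\pi\|\mathbf B\|^2/2=\pi N^2/2$, as required.

By (3), $|R|^2=(\omega^2/N^2)(1-|R|^2)$. Plancherel's theorem now gives

$$
\|D\|_2^2=\frac14\int_{\mathbb R}|\omega G(i\omega)|^2q_N(\omega)\,d\omega .
$$

On bounded sets $q_N=O(N^{-2})$. The function $|\omega G(i\omega)|^2$ is bounded and tends to $\kappa^2$ at infinity. Hence $\|D\|_2^2\to\kappa^2/4$.

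Next fix $n$ and let $f_n(t)=e^{(-1/2+i\omega_n)t}$, so that $\langle D,f_n\rangle=H(\frac12+i\omega_n)$. By Theorem 1(a), $\omega_n\sim N^2/((2n+1)\pi)$. On the segment from $-\frac12+i\omega_n$ to $\frac12+i\omega_n$,

$$
\frac{R'(s)}{R(s)}=\sum_k\frac{2a_k}{(s+\frac12)^2-a_k^2}=-(1+o(1))\frac{N^2}{\omega_n^2}.
$$

Since $R=-1$ at the left endpoint, $1+R(\frac12+i\omega_n)\sim N^2/\omega_n^2$. Consequently

$$
\langle D,f_n\rangle\to\frac{\kappa}{i\pi(2n+1)}.
$$

For fixed $p$, the functions $f_n$ and $\bar f_n$ with $n<p$ have unit norm. They are asymptotically orthogonal on every interval $[0,T]$, including $T=\infty$, because the differences of their frequencies diverge. Let $D_p$ be the damped sine sum subtracted in the statement. Then

$$
\|D-D_p\|_2^2\to\frac{\kappa^2}4-\frac{2\kappa^2}{\pi^2}\sum_{n<p}\frac1{(2n+1)^2},\qquad
\int_0^TD_p^2\,dt\to(1-e^{-T})\frac{2\kappa^2}{\pi^2}\sum_{n<p}\frac1{(2n+1)^2}.
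$$

Both claims follow from $\sum_{n\ge0}(2n+1)^{-2}=\pi^2/8$. ∎

## Appendix B: Discretization

### B.1 The Bilinear Horizon

We first verify the stated properties of $t_*$. Monotonicity in $\nu$ is immediate. The inequality $\log(1+x)\ge2x/(2+x)$ gives

$$
(1+\nu^2y^2)\tau(y)\ge\frac{2(1+\nu^2y^2)}{1+2y^2}\ge\min(\nu^2,2).
$$

The left side tends to $\nu^2$ as $y\to\infty$, so $t_*=\nu^2$ for $\nu\le\sqrt2$. Bernoulli's inequality gives $t_*\ge\log(1+\nu^2)$. The choice $y^{-2}=\nu^2\log\nu$ gives $t_*\le(2+o(1))\log\nu$.

Summing a geometric series shows that the bilinear rule satisfies

$$
\sum_{j\ge0}K_jz^j=\frac{2}{1+z}\,G(s(z)),\qquad s(z)=\frac2\Delta\,\frac{1-z}{1+z}. \tag{6}
$$

For $z=e^{-i\theta}$ and $y=\tan(\theta/2)/\nu$, we have

$$
s(z)=iNy,\qquad \frac2{1+z}=1+i\nu y,\qquad d\theta=\frac{2\nu\,dy}{1+\nu^2y^2}. \tag{7}
$$

Parseval's identity then gives $\mathcal E(\infty)=\|\tilde K-K\|_2^2$, the energy preservation used in §4.

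*Proof of Theorem 3.* Let $|z|=e^{-\lambda}$ with $\lambda>0$. Put $s=s(z)$, $\sigma=\operatorname{Re}s>0$ and $y=|s|/N$. For every $a>0$,

$$
\log\Big|\frac{s+a}{s-a}\Big|=\operatorname{artanh}\frac{2\sigma a}{|s|^2+a^2}\ \ge\ \frac{2\sigma a}{|s|^2+a^2}. \tag{8}
$$

For $a=2/\Delta$ the left side equals $\lambda$. The equality in (8) thus gives

$$
\sigma=\frac{(1+\nu^2y^2)\tanh\lambda}{\Delta}.
$$

The function $a\mapsto2a/(|s|^2+a^2)$ is unimodal, is at most $1/|s|$, and has integral $\tau(y)$ over $(0,N)$. Each of its superlevel sets in $(0,N)$ is an interval, and an interval of length $h$ contains at least $h-1$ integers. Integrating over the levels gives

$$
\sum_{k=1}^{N-1}\frac{2k}{|s|^2+k^2}\ge\tau(y)-\frac1{|s|}.
$$

Now write $R(s)=\frac{s}{s+N}\prod_{k=1}^{N-1}\frac{s-k}{s+k}$. The first factor has modulus at most one. Applying (8) to the others and using $\sigma\le|s|$, we obtain

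$$
|R(s(z))|\le e^{1-\sigma\tau(y)}\le\exp\Big(1-\frac{t_*}{\Delta}\tanh\lambda\Big). \tag{9}
$$

Since $\tilde{\mathbf A}$ is normal and stable, its discretized state matrix is a contraction. Its discretized input vector has norm at most $\Delta N/2=\nu$. Therefore

$$
\Big|\sum_j\tilde K_jz^j\Big|\le\frac{\nu\|\mathbf C\|}{1-e^{-\lambda}}. \tag{10}
$$

By (1) and (6), $\sum_j\varepsilon_jz^j=-R(s(z))\sum_j\tilde K_jz^j$. Cauchy's estimate yields

$$
|\varepsilon_j|\le\frac{e\,\nu\|\mathbf C\|}{1-e^{-\lambda}}\exp\Big(j\lambda-\frac{t_*}\Delta\tanh\lambda\Big).
$$

Choose $\lambda=\sqrt\delta\le1$. The claim follows from $\tanh\lambda\ge\lambda-\lambda^3/3$ and $1-e^{-\lambda}\ge(1-e^{-1})\lambda$. ∎

### B.2 Arrival Times

For real $\omega\ne0$ we have $R_n(i\omega)=|R_n(i\omega)|\,e^{i\Phi_n(\omega)}$, where

$$
|R_n(i\omega)|^2=\frac{\omega^2}{\omega^2+n^2},\qquad 
\Phi_n(\omega)=\sum_{k<n}\Big(\arctan\frac k\omega+\arctan\frac{k+1}\omega\Big).
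$$

Suppose $n/N\to x\in(0,1]$. Differentiating term by term gives Riemann sums, and so

$$
-\Phi_n'(Ny)\to\int_0^x\frac{2a\,da}{y^2+a^2}=\tau(y/x),\qquad \Phi_n''(Ny)=O(1/N), \tag{11}
$$

uniformly for $y$ in compact subsets of $\mathbb R\setminus\{0\}$.

The next lemma converts derivatives of phases into arrival times. It is an elementary case of a standard computation for semiclassical measures (Lions and Paul, 1993). Let $\Omega=(-\pi,\pi)\setminus\{0\}$.

**Lemma 1.** *Let $T\in(0,\infty]$, and consider a finite sum*

$$
F(\theta)=\sum_{j\in\mathbb Z}f_je^{-ij\theta}=\sum_\alpha c_\alpha^\Delta(\theta)\,e^{i\varphi_\alpha^\Delta(\theta)}
$$

*with smooth real phases on $\Omega$. Assume the following as $\Delta\to0$.*

1. *$c^\Delta_\alpha\to c_\alpha$ in $L^2(\Omega)$.*
2. *Uniformly on compact subsets of $\Omega$, $-\Delta(\varphi^\Delta_\alpha)'\to d_\alpha$ and $\Delta(\varphi_\alpha^\Delta)''$ is bounded.*
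3. *The sets $\{d_\alpha=T\}$, and the sets $\{d_\alpha=d_\beta\}$ for $\alpha\ne\beta$, have measure zero.*

*Then*

$$
\sum_{j\Delta\le T}|f_j|^2\to\sum_\alpha\frac1{2\pi}\int_{\{d_\alpha\le T\}}|c_\alpha|^2d\theta .
$$

*Proof.* The square roots of both sides are Lipschitz functions of the amplitudes in $L^2$, uniformly in $\Delta$. We may therefore assume that the amplitudes are independent of $\Delta$, smooth and compactly supported in $\Omega$.

Let $\mu_\Delta$ be the measure with mass $|f_j|^2$ at the point $j\Delta$. For fixed $\xi$, Parseval's identity and assumption 2 give

$$
\int e^{i\xi t}d\mu_\Delta(t)=\frac1{2\pi}\int F(\theta-\xi\Delta)\overline{F(\theta)}\,d\theta
=\sum_{\alpha,\beta}\frac1{2\pi}\int c_\alpha\bar c_\beta\,e^{i\xi d_\alpha}e^{i(\varphi^\Delta_\alpha-\varphi^\Delta_\beta)}d\theta+o(1).
$$

Let $\alpha\ne\beta$. Against a smooth function with compact support in the open set $\{d_\alpha\neq d_\beta\}$, the integral of $e^{i(\varphi_\alpha^\Delta-\varphi^\Delta_\beta)}$ is $O(\Delta)$, by one integration by parts. Such functions are dense in $L^1$, so the cross terms tend to zero.

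By Lévy's continuity theorem, $\mu_\Delta$ converges weakly to the sum over $\alpha$ of the images of $|c_\alpha|^2d\theta/2\pi$ under $d_\alpha$. This limit has no atom at $T$, which proves the claim. ∎

### B.3 Aliasing

ZOH folds the frequencies $Ny_m$, where

$$
y_m=y_m(\theta)=\frac{\theta+2\pi m}{2\nu},\qquad m\in\mathbb Z,
$$

onto the same angle $\theta$. We must show that the resonances at high frequencies rarely land on one another. The argument is an elementary count of integer points near a curve, of the kind treated by Huxley (1996). In the rest of the paper, constants may depend on $\nu$.

**Lemma 2.** *Fix $\nu$. For all sufficiently large $N$ and $Y$,*

$$
\int_{-\pi}^{\pi}\Big(\sum_{m:\ Y\le|y_m|<2Y}\frac{1}{y_m^2\,|1+R(iNy_m)|}\Big)^2d\theta\lesssim Y^{-1/8}\log^2Y .
$$

*Proof.* By symmetry it suffices to treat $y_m>0$. Put $\Phi=\Phi_N$, $M=N/Y$ and $P=2\pi/\Delta\asymp N$. For $\omega\ge2N$, the function $-\Phi'$ is decreasing, and

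$$
0<\Phi\le N^2/\omega,\qquad -\Phi'\asymp N^2/\omega^2,\qquad(\log(-\Phi'))''\gtrsim\omega^{-2}. \tag{12}
$$

For the last bound, note that $-\Phi'$ is a positive combination of the functions $(\omega^2+k^2)^{-1}$ with $k\le N$. Their logarithms have second derivative $2(\omega^2-k^2)/(\omega^2+k^2)^2\gtrsim\omega^{-2}$. By Cauchy–Schwarz, the second derivative of the logarithm of a sum of positive functions is at least the smallest of those of its terms.

*Reduction to counting.* Call $\xi\in I=[NY/2,4NY]$ a *resonance* if $\Phi(\xi)$ is an odd multiple of $\pi$. By (12) there are $O(M)$ resonances, and consecutive ones are at distance $\asymp Y^2$. Let $\omega\in[NY,2NY]$, and let $r\in[0,\infty]$ be its distance to the nearest resonance. Then

$$
\operatorname{dist}(\Phi(\omega),\pi+2\pi\mathbb Z)\gtrsim\min(1,r/Y^2).
$$

Indeed, if $Y\ge N$, then $0<\Phi(\omega)\le1$. If $Y<N$, the nearest odd multiple of $\pi$ is either attained on $I$, where $|\Phi'|\asymp Y^{-2}$, or lies at distance $\gtrsim N/Y\ge1$ from $\Phi(\omega)$.

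We have $|1+R|^2=(1-|R|)^2+4|R|\cos^2(\Phi/2)$, and $1-|R|\asymp Y^{-2}$ by (3). Hence

$$
\frac1{Y^2|1+R(i\omega)|}\lesssim\frac1{Y^2}+\sum_{\xi}\frac{\mathbf 1\{|\omega-\xi|\le Y^2\}}{1+|\omega-\xi|},
$$

where the sum runs over the resonances. Add this bound over the $O(Y)$ relevant values of $m$. The first term contributes $O(Y^{-2})$ to the integral in the lemma.

For the second term, bound the summand by a combination of indicators of unit intervals in $\omega-\xi$, with total weight $O(\log Y)$. For a single unit interval, the squared $L^2$ norm of the periodized sum over one period $P$ is at most

$$
Q=\#\{(\xi,\xi',m):\ \xi,\xi'\text{ resonances},\ m\in\mathbb Z,\ |\xi'-\xi-mP|<1\}.
$$

Since $d\theta=\Delta\,d\omega$, Minkowski's inequality bounds the integral in the lemma by $O(Y^{-2}+N^{-1}Q\log^2Y)$. It remains to prove $Q\lesssim NY^{-1/8}$.

*Counting.* For large $N$ we have $P>2$, so each pair $(\xi,\xi')$ admits at most one $m$. If $Y\ge N^{2/3}$, this gives $Q\lesssim M^2\le NY^{-1/2}$.

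Assume now that $Y<N^{2/3}$, so that $M\ge\sqrt Y$. The value $m=0$ contributes $O(M)$. By symmetry, it remains to treat the $O(Y)$ integers $m\ge1$ with $mP\le4NY$. Fix one, and call $\xi$ *matched* if it occurs in a triple $(\xi,\xi',m)$. The partner $\xi'$ is unique, by the spacing of the resonances.

Let $h=\lceil Y^{1/8}\rceil$, and list the resonances in increasing order. All but $O(M/h+1)$ of the matched $\xi$ are followed, $q\le h$ places later, by another matched resonance $\xi_1$. For such a pair there is an integer $p$ with

$$
\Phi(\xi)-\Phi(\xi_1)=2\pi q,\qquad\Phi(\xi+mP)-\Phi(\xi_1+mP)=2\pi p+O(Y^{-2}).
$$

Put $\rho(\omega)=\Phi'(\omega+mP)/\Phi'(\omega)\in(0,1)$. Cauchy's mean value theorem gives $\eta\in(\xi,\xi_1)$ with $q\rho(\eta)=p+O(Y^{-2})$. In particular $0\le p\le q$, so there are $O(h^2)$ possible pairs $(p,q)$.

By (12), on $I$ we have $\rho\asymp1$ and

$$
(\log\rho)'\gtrsim\frac{mP}{(NY)^2}\gtrsim\frac1{NY^2}.
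$$

Each pair $(p,q)$ therefore confines $\eta$ to an interval of length $O(N)$. This leaves $O(N/Y^2+h)$ choices for $\xi$. The number of matched resonances is thus

$$
O\Big(\frac Mh+h^2\Big(\frac MY+h\Big)\Big)=O(MY^{-1/8}),
$$

where we used $M\ge\sqrt Y$. Summing over $m$ gives $Q\lesssim NY^{-1/8}$. ∎

### B.4 Limit Laws

*Proof of Theorem 4.* We treat two kinds of readout together. For each, put $\Gamma(y)=\sqrt N\,G(iNy)$.

- **Case (i).** The readout is $\sqrt N$ times a fixed readout with $K(0)=\kappa$. Then $\Gamma(y)\to\kappa/(iy)$. Set $\psi=0$, $\chi(y)=\kappa^2/y^2$ and $t_0=0$.
- **Case (ii).** The readout is the $n$-th coordinate, with $n/N\to x\in(0,1)$. Set $\psi=\Phi_n$, $\chi(y)=2xy^2/(x^2+y^2)^2$ and $t_0(y)=\tau(y/x)$.

In both cases $\Gamma(y)e^{-i\psi(Ny)}$ converges for each $y\neq0$, and its limit has squared modulus $\chi(y)$. Also $|\Gamma(y)|\lesssim1/|y|$. In case (ii) these facts follow from (1), and the bound is uniform over all $n<N$. By (3), for $k\ge1$,

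$$
|\Gamma(y)|\,|R(iNy)|^k\lesssim\frac{e^{-(k-1)\tau(y)/2}}{\sqrt{1+y^2}}. \tag{13}
$$

We claim that, for either rule,

$$
\mathcal E(T)\to\frac1\pi\int_0^\infty w\,\chi\sum_{k\ge1}e^{-k\tau}\,\mathbf 1\{g\cdot(t_0+k\tau)\le T\}\,dy. \tag{14}
$$

Let $f_j=\varepsilon_j/\sqrt\Delta$ for $j\ge0$ and $f_j=0$ for $j<0$. Write $F(\theta)=\sum_jf_je^{-ij\theta}$.

*Bilinear rule.* Choose $p$ with $(p+1)t_*>2T$, and write

$$
\tilde G-G=\sum_{k=1}^p(-R)^kG+(-R)^{p+1}\tilde G .
$$

Apply Cauchy's estimate to the last term, using (9) and (10) with $\lambda=1$. Since $\tanh1>1/2$, its coefficients with $j\Delta\le T$ are exponentially small in $N$, and we may discard it. By (6) and (7), the remaining part of $F$ is

$$
\frac{1+i\nu y}{\sqrt{2\nu}}\,\Gamma(y)\sum_{k=1}^p(-R(iNy))^k,\qquad y=\frac{\tan(\theta/2)}\nu .
$$

Apply Lemma 1 with the phases $\psi(Ny)+k\Phi_N(Ny)$. The amplitudes converge pointwise and are bounded by (13), so they converge in $L^2$. By (7) and (11), assumption 2 holds with $d_k=g\cdot(t_0+k\tau)$. These functions differ from one another at every point. Each is analytic on both halves of $\Omega$ and tends to infinity at $\theta=0$, so its level sets are null.

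Changing variables by (7) gives (14) with the sum restricted to $k\le p$. The terms with $k>p$ vanish, because $kg\tau\ge kt_*>T$.

*Zero-order hold.* Extend $\tilde K-K$ by zero to $t<0$. The function $t\mapsto\int_t^{t+\Delta}(\tilde K-K)$ is continuous and decays exponentially, and its Fourier transform is $O(\omega^{-2})$. Its samples at $t=j\Delta$ are $\sqrt\Delta f_j$. Poisson summation gives

$$
F(\theta)=\frac1{\sqrt{2\nu}}\sum_{m\in\mathbb Z}\frac{e^{i\theta}-1}{2i\nu y_m}\,\Gamma(y_m)\,\frac{-R(iNy_m)}{1+R(iNy_m)}.
$$

The first fraction inside the sum has squared modulus $w(y_m)$. The $m$-th term is $O\big(y_m^{-2}|1+R(iNy_m)|^{-1}\big)$. Apply Lemma 2 on dyadic ranges of $Y$ and add the $L^2$ norms. This shows that the terms with $|m|>m_0$ have total norm tending to zero as $m_0\to\infty$, uniformly in large $N$.

For $|m|\le m_0$, expand $-R/(1+R)=\sum_{k\ge1}(-R)^k$. Here $\tau(y_m)$ is bounded below, so by (13) the terms with $k>p$ are uniformly small as $p\to\infty$.

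Apply Lemma 1 to the finitely many remaining terms, with the phases $\psi(Ny_m)+k\Phi_N(Ny_m)$. Assumptions 1 and 2 follow as before, now with

$$
d_{m,k}(\theta)=t_0(y_m)+k\tau(y_m).
$$

The derivative of $d_{m,k}$ is a rational function of $\theta$ whose only real pole is $-2\pi m$. The residue there is $-2k$ in case (i) and $-2(k+1)$ in case (ii). These derivatives are therefore nonzero and pairwise distinct, which gives assumption 3.

Finally, $d\theta=2\nu\,dy_m$, and the ranges of the $y_m$ tile $\mathbb R$ up to a null set. Letting $N$, then $p$, then $m_0$ tend to infinity proves (14). This argument also covers $T=\infty$.

*Part (a).* Case (i) multiplies $\mathcal E$ by $N$. By (3), for every integer $q\ge0$,

$$
y^{-2}\sum_{k=1}^qe^{-k\tau}=1-e^{-q\tau}.
$$

Taking $q=\lfloor T/(g\tau)\rfloor$ in (14) gives (a).

*Part (b).* Let $\mathcal E_n$ be the error for the $n$-th coordinate readout. Then

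$$
\frac{\mathbb E\,\mathcal E(T)}N=\frac1N\sum_{n<N}\mathcal E_n(T)=\int_0^1\mathcal E_{\lfloor xN\rfloor}(T)\,dx .
$$

The bounds (9), (10), (13) and Lemma 2 are uniform in $n$, so the integrand is uniformly bounded. By dominated convergence we may integrate (14) over $x$.

For fixed $y$, substitute $t=\tau(y/x)$. Then $t$ ranges over $(0,\tau(y))$, and $\chi\,dx=e^{-t}dt$. The inner expression becomes

$$
\sum_{k\ge1}\int_0^{\tau}e^{-t-k\tau}\,\mathbf 1\{t+k\tau\le T/g\}\,dt=\big(e^{-\tau}-e^{-T/g}\big)_+ ,
$$

which proves (b). ∎
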